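# Periodic Orbits and the Smallest Basins of Attraction of the Compact Genetic Algorithm's ODE

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a small learning step, the compact Genetic Algorithm (cGA) follows an Ordinary Differential Equation (ODE). Rastegar and Hariri showed that the local maxima of an injective function are asymptotically stable for this ODE, claimed that it converges to one of them, and asked about their basins of attraction. We determine how small these basins can be. For every large $n$, we give an explicit injective function on $n$ bits for which all initial probability vectors outside a set of volume $(C/n)^n$ lie on non-constant periodic orbits, where $C$ is an absolute constant. The standard initial vector lies on such an orbit too. The bound is optimal up to the value of $C$, because every local maximum of an injective function attracts a volume of at least $(4n)^{-n}$. On our function, for fixed $n$ and the standard initial vector, the algorithm itself needs $\Omega(\alpha^{-2})$ expected iterations to terminate with learning step $\alpha$. We also show that, in sufficiently high dimension, the basin can have arbitrarily small volume even for an injective function with only one local maximum.

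## 1 Introduction

Estimation of Distribution Algorithms (EDAs) replace the population of a genetic algorithm by a probability distribution, which is repeatedly sampled and then shifted towards the better samples. The simplest EDAs treat the bits as independent and store only a Probability Vector (PV). The compact Genetic Algorithm (cGA) (Harik et al., 1999) and Population-based Incremental Learning (PBIL) are of this kind.

Much of the theory of the cGA concerns particular classes of functions. Linear functions are studied in (Droste, 2006), OneMax in (Sudholt and Witt, 2019), and monotone functions in (Rastegar, 2011). Under an assumption on the sampling variance, Neumann et al. (2022) show that an abrupt cliff in the fitness pushes the cGA back. Doerr and Zheng (2020) prove that genetic drift fixes a neutral bit after $\Theta(\alpha^{-2})$ expected iterations, where $\alpha$ is the learning step.

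For arbitrary functions, the usual tool is a deterministic limit model. González et al. (2000) identify the stable points of such a model of PBIL with the local optima. Rastegar and Hariri (2006) derive an ODE for the cGA and prove that the local maxima of an injective function are asymptotically stable. Their Theorem 3 further states that the solution from the uniform PV converges to a local maximum, and they propose the study of the basins of attraction as an open problem.

The proof of that theorem assumes that a continuous vector field is a gradient. The literature on information-geometric optimization points out that a rank-based flow ascends an objective that changes with time. For truncation selection, it proves that a fitness quantile nevertheless improves (Ollivier et al., 2017; Akimoto and Ollivier, 2013). This result does not cover the tournament used by the cGA.

One might expect the convergence theorem to need only a small repair, such as excluding a null set of initial vectors, assuming that there is a single local maximum, or relying on noise to leave unstable points (Pemantle, 1990). We know of no earlier example in which convergence of the ODE fails on a set of positive volume. In this paper we show that, measured by volume, essentially only the local statement survives:

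- Over injective functions on $n$ bits, the least possible total volume of the basins of all local maxima is $(\Theta(1)/n)^n$. This is the volume of an $\ell_1$-ball of constant radius. In our example, for large $n$, all initial vectors outside a set of that volume are periodic, and so is the uniform PV (Theorems 1 and 2).
- In the same example, noise does not help on the time scale of the ODE. With sufficiently small square-summable learning steps, the algorithm started at the uniform PV stays away from all corners forever with probability close to one (Theorem 3).
- With a single local maximum, the basin can still have arbitrarily small volume if the dimension is large enough (Theorem 4).

The construction has two parts. We first spread a cliff over many levels of OneMax, so that the ODE walks down it, from positive to negative fitness. We then add one bit that reverses the sign of the fitness. This bit drives the other bits back and forth along one orbit of the first system. The reduction of such a motion to a planar Hamiltonian system is due to Piliouras and Schulman (2018), who used it for two species competing in a zero-sum game. Here there is only one objective, and it is the descent of the cliff that makes a cycle possible.

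Section 2 recalls the algorithm. Section 3 contains the definitions and three preliminary lemmas. Section 4 gives the construction and proves the theorems, and Section 5 lists the remaining questions.

## 2 The Compact Genetic Algorithm

Let $g:\{0,1\}^n\to\mathbb R$ be the function to be maximized. The state of the cGA is a PV $p(k)\in K=[0,1]^n$. A sample from $p$ has independent bits, and its $i$th bit equals 1 with probability $p_i$. Figure 1 shows the algorithm. The standard initial vector is the *uniform PV* $(1/2,\dots,1/2)$, but we allow others. As in (Rastegar and Hariri, 2006), no margins are imposed on the PV.

> *Step 1.* Choose $p(0)$ and put $k=0$.
>
> *Step 2.* Draw two independent samples from $p(k)$.
>
> *Step 3.* Call the fitter sample $w(k)$ and the other one $l(k)$.
>
> *Step 4.* Put $p(k+1)=p(k)+\alpha\,(w(k)-l(k))$, truncating each component to $[0,1]$.
>
> *Step 5.* Stop if $p(k+1)$ is a corner of $K$. Otherwise increase $k$ and return to Step 2.

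Figure 1: The cGA with learning step $\alpha$

## 3 Problem Formulation

Let $X$ and $Y$ be independent samples from $p$. The ODE of the cGA (Rastegar and Hariri, 2006, equations (15) and (17)) is

$$\frac{dp}{dt}=f^g(p),\qquad f^g(p)=E\{(X-Y)\operatorname{sgn}(g(X)-g(Y))\}. \tag{1}$$

Write $X^{i,1}$ for $X$ with bit $i$ set to 1, and $Y^{i,0}$ for $Y$ with bit $i$ set to 0. Conditioning on $X_i$ and $Y_i$ gives

$$f_i^g(p)=2p_i(1-p_i)\,h_i^g(p),\qquad h_i^g(p)=E\operatorname{sgn}\big(g(X^{i,1})-g(Y^{i,0})\big). \tag{2}$$

The field is polynomial and tangent to the faces of $K$. Solutions in $K$ therefore exist for all real $t$ and are analytic in $t$, and the open cube is invariant. In the open cube, the *logit* $\log(p_i/(1-p_i))$ has derivative $2h_i^g$.

**Definition 1.** A point of $\{0,1\}^n$ is a *local maximum* of $g$ if no Hamming neighbor has a larger value. The *level* $|x|$ of $x$ is its number of ones.

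**Definition 2.** The *basin* of a local maximum $y$ is the set of initial vectors in $K$ whose solution of (1) tends to $y$. We write $\operatorname{Bas}(g)$ for the union of the basins of all local maxima, and $\operatorname{vol}$ for Lebesgue measure.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The constants in $O(\cdot)$ and $\asymp$ in the proofs are also absolute. For a sequence $u$ on $\mathbb Z$, put $\Delta u(a)=u(a)-u(a-1)$. For a real $s$, let $\|s\|$ be the distance from $s$ to the nearest integer.

The first two lemmas collect standard estimates. The second is the usual estimate of the drift on OneMax; compare (Sudholt and Witt, 2019).

**Lemma 1.** Let $\mu$ be the mass function of a sum of independent Bernoulli variables with total variance $\sigma^2$. Then

$$\|\mu\|_\infty+\|\Delta\mu\|_1=O\Big(\frac1{1+\sigma}\Big),\qquad \|\Delta^2\mu\|_1=O\Big(\frac1{(1+\sigma)^2}\Big),\qquad \sum_a\mu(a)^2\asymp\frac1{1+\sigma}.$$

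**Proof.** The upper bounds are trivial for $\sigma\le1$, so assume $\sigma>1$ in proving them. A Bernoulli variable $Z$ of variance $v$ satisfies

$$|E\,e^{2\pi\mathrm i sZ}|=(1-4v\sin^2\pi s)^{1/2}\le e^{-8v\|s\|^2}. \tag{3}$$

Fourier inversion gives $\|\mu\|_\infty=O(1/\sigma)$, which also bounds $\sum\mu^2$. By Newton's inequalities $\mu$ is unimodal, so $\|\Delta\mu\|_1=2\|\mu\|_\infty$. Split the sum into two independent parts, each of variance at least $\sigma^2/4$, with mass functions $\mu_1$ and $\mu_2$. Then $\Delta^2\mu=\Delta\mu_1*\Delta\mu_2$, which gives the second bound.

For every $\sigma$, Chebyshev's inequality puts mass at least $3/4$ on $O(1+\sigma)$ integers. Cauchy–Schwarz then gives the lower bound on $\sum\mu^2$. ⋄

**Lemma 2.** Suppose that $g(x)>g(y)$ whenever $|x|>|y|$. Let $\mu$ be the mass function of $\sum_{j\ne i}X_j$. Then

$$\frac1n\le\sum_a\mu(a)^2\le h_i^g(p)\le3\sum_a\mu(a)^2.$$

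**Proof.** The variable $D=\sum_{j\ne i}(X_j-Y_j)$ is symmetric. The sign in (2) is $+1$ if $D\ge0$ and $-1$ if $D\le-2$. Hence $\Pr(D=0)\le h_i^g\le\Pr(|D|\le1)$. We have $\Pr(D=0)=\sum\mu^2$. By Cauchy–Schwarz, this is at least $\Pr(D=1)$ and at least $1/n$. ⋄

**Lemma 3.** Let $G:\{0,1\}^m\to\mathbb R$, and put $g(x,s)=(2s-1)G(x)$ for $s\in\{0,1\}$. Write the PV as $(p,q)$, where $q$ belongs to the bit $s$. Then the ODE of $g$ is

$$\frac{dp}{dt}=(2q-1)f^G(p),\qquad \frac{dq}{dt}=2q(1-q)\,\psi(p), \tag{4}$$

where $\psi(p)=E\operatorname{sgn}(G(X)+G(Y))$.

**Proof.** Pairs of samples whose last bits are both 1 contribute $q^2f^G(p)$ to $dp/dt$. Pairs whose last bits are both 0 contribute $-(1-q)^2f^G(p)$. If the last bits differ, the sign in (1) is $\pm\operatorname{sgn}(G(X)+G(Y))$. This is symmetric in $X$ and $Y$, while $X-Y$ is antisymmetric, so these pairs contribute zero. The equation for $q$ is (2). ⋄

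We also use the Erdős–Turán inequality (Kuipers and Niederreiter, 1974, Chapter 2, Theorem 2.5). Let $\nu$ be a finitely supported positive measure on $[0,1)$, with mass $|\nu|$ and Fourier coefficients $\hat\nu(k)=\int e^{2\pi\mathrm iku}\,d\nu(u)$. For every integer $\kappa\ge1$,

$$\operatorname{disc}(\nu):=\sup_{I}\big|\nu(I)-|\nu|\operatorname{length}(I)\big|\le C\Big(\frac{|\nu|}{\kappa}+\sum_{k=1}^{\kappa}\frac{|\hat\nu(k)|}{k}\Big), \tag{5}$$

where $I$ ranges over the subintervals of $[0,1)$. This form follows from the one for finite sequences by scaling and rational approximation of the weights.

## 4 Analysis of the Compact Genetic Algorithm

We begin with the guarantee that holds for every injective function. It is a quantitative form of the stability result of Rastegar and Hariri.

**Theorem 1.** Let $y$ be a local maximum of an injective function $g$. Every $p\in K$ with $\|p-y\|_1\le1/4$ lies in the basin of $y$. In particular, this basin has volume at least $4^{-n}/n!\ge(4n)^{-n}$.

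**Proof.** After complementing some bits, we may assume $y=(1,\dots,1)$. In the stated region, both samples agree with $y$ outside position $i$ with probability at least $9/16$. In that event the sign in (2) is $+1$, so $h_i^g\ge1/8$. Thus $d(1-p_i)/dt\le-\frac3{16}(1-p_i)$ for every $i$. The solution stays in the region and tends to $y$. The region is a simplex of volume $4^{-n}/n!$. ⋄

The matching example is built in two stages. Section 4.1 constructs a function $G$ whose ODE moves from positive to negative fitness along nearly all orbits. Section 4.2 applies Lemma 3 to it.

### 4.1 A Cliff That the ODE Descends

From now on $m=n-1$ is larger than a suitable absolute constant. Put

$$L=\lceil m^{2/3}\rceil,\qquad a_0=\lceil m/2+m^{3/4}\rceil.$$

We define a ramp $\rho:\mathbb Z\to[0,1]$ and a rounding $b:\mathbb Z\to\{0,1\}$ of it. Both equal 0 for $a<a_0$ and 1 for $a\ge a_0+2L$. For $0\le j<L$ and $a\in\{a_0+2j,\,a_0+2j+1\}$, let

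$$\rho(a)=\frac{2j+1}{2L},\qquad b(a)=\Big\lfloor\frac{(j+1)^2}{2L}\Big\rfloor-\Big\lfloor\frac{j^2}{2L}\Big\rfloor.$$

Then $0\le\Delta\rho\le1/L$. The partial sums of $b-\rho$ telescope and lie in $[-2,0]$. Summation by parts therefore gives, for every finitely supported $u$,

$$\Big|\sum_a(b(a)-\rho(a))\,u(a)\Big|\le2\|\Delta u\|_1. \tag{6}$$

Let $Q$ be a prime with $m<Q\le2m$, and let $r(x)\in\{0,\dots,Q-1\}$ be the residue of $\sum_j jx_j$ modulo $Q$. Define

$$G_0(x)=1+|x|+\frac1Q\Big(r(x)+\sum_{j=1}^m2^{-j}x_j\Big),\qquad G(x)=G_0(x)-2(m+2)\,b(|x|). \tag{7}$$

The function $G_0$ is injective and takes values in $[1,m+2)$. It ranks points first by level and then by $r$. The purpose of $r$ is to break ties without noticeably favoring any bit. On the levels with $b=1$ we have $G<-(m+2)$. Consequently $|G|$ is injective and never zero, and

$$\psi(p)=2\Pr\big(b(|X|)=0\big)^2-1.$$

For $p\in[0,1]^m$, put

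$$v_i=p_i(1-p_i),\qquad \lambda=\sum_ip_i,\qquad V=\sum_iv_i,\qquad M=\frac1m\sum_i(mv_i)^{1/4}.$$

By the power mean inequality, $M^4\le V\le m$. The quantity $M$ is large when the variance is both large and shared among many bits. Let $\lambda_-=a_0-2L$ and $\lambda_+=a_0+4L$. Hoeffding's inequality gives

$$\psi(p)\ge\tfrac12\ \text{ if }\lambda\le\lambda_-,\qquad \psi(p)\le-\tfrac12\ \text{ if }\lambda\ge\lambda_+. \tag{8}$$

Finally, define the closed set

$$\Gamma_R=\{p\in[0,1]^m:\ \lambda_-\le\lambda\le\lambda_+,\ M\le R\}.$$

The next lemma shows that, outside such a set, all logits increase at nearly the same speed. We abbreviate $h_i^G$ to $h_i$.

**Lemma 4.** There are absolute constants $R_0,C_0\ge1$ such that every $p\in(0,1)^m\setminus\Gamma_{R_0}$ satisfies

$$h_i\asymp(1+V)^{-1/2}\ \text{ for all } i,\qquad \max_ih_i\le\Big(1+\frac{C_0}{M}\Big)\min_ih_i. \tag{9}$$

In particular, every $h_i$ is positive.

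**Proof.** Suppose first that $M>R_0$, where $R_0$ is sufficiently large. Then $V>R_0^4$. For points on distinct levels $a$ and $a'$, the sign of their difference in $G$ is

$$A(a,a')=b(a')-b(a)+\sum_{\beta\in\{b,\,1-b\}}\beta(a)\beta(a')\operatorname{sgn}(a-a').$$

This formula defines an antisymmetric kernel on $\mathbb Z^2$ with $|A|\le1$. Write $h_i=h_i'+h_i''$, where $h_i'=E\,A(|X^{i,1}|,|Y^{i,0}|)$ and $h_i''$ is the contribution of pairs on the same level. Let $\mu$ be the mass function of $\sum_{j\ne i}X_j$. Its variance $\sigma^2$ lies between $V-1/4$ and $V$.

*Step 1: $h_i'\asymp V^{-1/2}$.* By antisymmetry,

$$h_i'=\sum_{a,a'}\mu(a-1)\mu(a')A(a,a')=-\sum_{a,a'}\Delta\mu(a)\,\mu(a')A(a,a').$$

The upper bound now follows from Lemma 1. For the lower bound, put $F_\beta(a)=\sum_{a'}\mu(a')\beta(a')\operatorname{sgn}(a-a')$. Since $\sum\Delta\mu=0$,

$$h_i'=\sum_ab\,\Delta\mu-\sum_\beta\sum_a\beta F_\beta\,\Delta\mu. \tag{10}$$

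By (6), Lemma 1 and summation by parts, the first sum is at least $-1/L-O(1/V)$.

Let $\bar\beta=\rho$ if $\beta=b$, and $\bar\beta=1-\rho$ if $\beta=1-b$. We have $|F_\beta|\le1$ and

$$F_\beta(a+1)-F_\beta(a)=\mu(a)\beta(a)+\mu(a+1)\beta(a+1).$$

Lemma 1 therefore gives $\|\Delta(F_\beta\Delta\mu)\|_1=O(1/V)$ and $\|\Delta(\mu^2\bar\beta)\|_1=O(1/V+1/L)$. Using (6) in the first and third lines below, we obtain

$$\begin{aligned}
-\sum_a\beta F_\beta\,\Delta\mu
&=\sum_a\mu(a)\big[(\bar\beta F_\beta)(a+1)-(\bar\beta F_\beta)(a)\big]+O(1/V)\\
&\ge\sum_a\mu^2\bar\beta\beta-O(1/V+1/L)\\
&\ge\sum_a\mu^2\bar\beta^2-O(1/V+1/L).
\end{aligned}$$

Now $\rho^2+(1-\rho)^2\ge1/2$ and $L\ge V^{2/3}$. Hence (10) yields

$$h_i'\ge\tfrac12\sum_a\mu^2-O(V^{-2/3})\ge cV^{-1/2}.$$

*Step 2: $h_i'-h_j'=O(1/V)$.* Let $i\ne j$, and let $S$ and $S'$ count the ones of $X$ and $Y$ outside positions $i$ and $j$. Put $\Phi(k,l)=E\,A(S+k,S'+l)$. By Lemma 1, the pure and mixed second differences of $\Phi$ are $O(1/V)$. Antisymmetry gives $\Phi(0,0)=\Phi(1,1)=0$. It follows that

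$$\Phi(k,l)=(k-l)\,\Phi(1,0)+O(1/V)\qquad\text{for }k\in\{1,2\},\ l\in\{0,1\}.$$

Thus $h_i'=E\,\Phi(1+X_j,Y_j)=\Phi(1,0)+O(1/V)$. The same holds for $h_j'$.

*Step 3: $h_i''=O(M^{-1}V^{-1/2})$.* For each level $a$, define a measure on $[0,1)$ by

$$\nu_a(I)=\Pr\big(|X^{i,1}|=a,\ r(X^{i,1})/Q\in I\big).$$

Define $\nu_a'$ in the same way from $Y^{i,0}$. Their masses are $\mu(a-1)$ and $\mu(a)$. Fix $k$ with $1\le k<Q$. Fourier inversion in the level, together with (3), gives

$$|\hat\nu_a(k)|,\ |\hat\nu_a'(k)|\le\int_0^1e^{-8T(s)}\,ds,\qquad T(s)=\sum_{j\ne i}v_jd_j^2,\qquad d_j=\|s+kj/Q\|.$$

We bound $T$ in two ways. Since $Q$ is a prime larger than $m$, the points $s+kj/Q$ are $1/Q$-separated modulo 1. Omit the index $i$, and also the index with $d_j<1/(2Q)$ if there is one. Over the remaining indices, $\sum d_j^{-2/3}=O(m)$. Hölder's inequality over these indices gives

$$m^{3/4}M-2\le\sum v_j^{1/4}\le T(s)^{1/4}\Big(\sum d_j^{-2/3}\Big)^{3/4}.$$

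Hence $T(s)\ge cM^4$ for all $s$. On the other hand, Jensen's inequality gives

$$\int_0^1e^{-4T(s)}\,ds\le\sum_{j\ne i}\frac{v_j}{\sigma^2}\int_0^1e^{-4\sigma^2d_j^2}\,ds=O(V^{-1/2}).$$

Both Fourier coefficients are therefore $O(e^{-cM^4}V^{-1/2})$. Both masses are $O(V^{-1/2})$ by Lemma 1. Applying (5) with $\kappa=\lceil M\rceil<Q$, we find

$$\operatorname{disc}(\nu_a),\ \operatorname{disc}(\nu_a')=O(M^{-1}V^{-1/2}). \tag{11}$$

Within a level, the sample with the larger residue wins. Fix a first sample on level $a$ with $r/Q=u$. However equal residues are ranked, its expected signed score against second samples on level $a$ lies between $2\nu_a'([0,u))-|\nu_a'|$ and $2\nu_a'([0,u])-|\nu_a'|$. This score is thus within $2\operatorname{disc}(\nu_a')$ of $|\nu_a'|(2u-1)$. Also $|\int(2u-1)\,d\nu_a|\le2\operatorname{disc}(\nu_a)$. Therefore

$$|h_i''|\le2\sum_a\big(|\nu_a|\operatorname{disc}(\nu_a')+|\nu_a'|\operatorname{disc}(\nu_a)\big),$$

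and (11) completes this step.

For large $R_0$, the three steps give $h_i\asymp V^{-1/2}$. Since $V^{1/2}\ge M$, they also give $h_i-h_j=O(M^{-1}V^{-1/2})$. This proves (9) when $M>R_0$.

Suppose now that $M\le R_0$, so that $\lambda\notin[\lambda_-,\lambda_+]$. By Hoeffding's inequality, except with probability $O(e^{-2L^2/m})$, the levels of $X^{i,1}$ and $Y^{i,0}$ are both below $a_0$ or both at least $a_0+2L$. In that event $G$ and $G_0$ rank them alike. Thus $h_i=h_i^{G_0}+O(e^{-2m^{1/3}})$, and Lemmas 1 and 2 give the first part of (9). The ratio $\max h_i/\min h_i$ is then bounded by an absolute constant. As $M\le R_0$, the second part follows after enlarging $C_0$. ⋄

Let $\varphi_\tau$ be the flow of $f^G$. Let $O_R$ be the set of $p\in(0,1)^m$ whose whole orbit $\{\varphi_\tau(p):\tau\in\mathbb R\}$ avoids $\Gamma_R$.

**Lemma 5.** For $R_0\le R\le m^{1/6}$, the following statements hold.

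1. The set $O_R$ is open and invariant. Along its orbits every logit increases at rate at least $c/\sqrt m$, so $\lambda$ increases from $0$ to $m$.
2. The complement of $O_R$ in $[0,1]^m$ has volume at most $(CR^4/m)^m$.
3. The set $O_R$ contains $[CR^4/m,\,1-CR^4/m]^m$.

**Proof.**

1. Invariance is clear, and the rate follows from Lemma 4. By the same lemma, the region $\lambda>\lambda_+$ of the open cube is forward invariant and the region $\lambda<\lambda_-$ is backward invariant. An orbit in $O_R$ joins these regions by a compact arc that misses the closed set $\Gamma_R$. Nearby orbits do the same, so $O_R$ is open.

2. Let $p\in(0,1)^m\setminus O_R$. Choose $p^*=\varphi_\tau(p)\in\Gamma_R$ with $|\tau|$ minimal, and let $z$ be a corner nearest to $p^*$. Since $|p_i^*-z_i|\le2v_i(p^*)$,

   $$\|p^*-z\|_1\le\sum_i|p_i^*-z_i|^{1/4}\le2Rm^{3/4}.$$

   Hence $|z|=m/2+O(m^{11/12})$.

   Follow the orbit from $p^*$ to $p$, reversing time if necessary. Let $\delta_i$ be the distance of the current $i$th coordinate from $z_i$. Lemma 4 applies at every point after $p^*$, so all coordinates move in the same direction. The zeros and the ones of $z$ thus form two classes, called $I_+$ and $I_-$ in the appropriate order, with

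   $$\dot\delta_i=\pm2h_i\,\delta_i(1-\delta_i)\quad(i\in I_\pm),\qquad |I_\pm|=m/2+O(m^{11/12}).$$

   If $p=p^*$, either order will do. Put

   $$\Lambda_+=\frac1m\sum_{i\in I_+}(m\delta_i)^{1/4},\qquad \Lambda_-=\frac1m\sum_{i\in I_-}\Big(\frac{m\delta_i}{1-\delta_i}\Big)^{1/4}.$$

   Both are at most $2R$ at $p^*$. Let $h_*=\min_ih_i$. Then $\dot\Lambda_-\le-\frac12h_*\Lambda_-$. Using $1-\delta_i\le(1-\delta_i)^{1/4}\le1$ and (9), we also get

   $$\dot\Lambda_+=\frac1{2m}\sum_{i\in I_+}h_i(m\delta_i)^{1/4}(1-\delta_i)\le\frac{h_*}2\Big(1+\frac{C_0}M\Big)\min(\Lambda_+,M)\le\frac{h_*}2(\Lambda_++C_0).$$

   The product $(\Lambda_++C_0)\Lambda_-$ is therefore non-increasing. At $p$ we conclude that

   $$(\Lambda_++1)\,\Lambda_-\le C_1R^2 \tag{12}$$

   for an absolute constant $C_1\ge1$. The integer $l=\lceil\Lambda_+\rceil$ lies in $\{1,\dots,m\}$, and $\Lambda_+\le l$ and $\Lambda_-\le C_1R^2/l$.

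   For any $k$ and any $\Lambda>0$, the set of $\delta\in[0,\infty)^k$ with $\frac1m\sum(m\delta_i)^{1/4}\le\Lambda$ has volume at most

   $$e^m\Big(\int_0^\infty e^{-(mu)^{1/4}/\Lambda}\,du\Big)^k=e^m\Big(\frac{24\Lambda^4}m\Big)^k.$$

   Apply this to both classes, using $\delta_i\le\delta_i/(1-\delta_i)$ on $I_-$. For a fixed $z$, a fixed order of the classes and a fixed $l$, the possible $p$ have volume at most

   $$e^{2m}\Big(\frac{24}m\Big)^m\,l^{\,4(|I_+|-|I_-|)}\,(C_1R^2)^{4|I_-|}\le\Big(\frac{CR^4}m\Big)^m.$$

   The last inequality uses $l,R\le m$ and $m^{O(m^{11/12})}=e^{o(m)}$. Summing over the at most $2^{m+1}m$ choices only changes $C$.

3. Suppose that a point of the stated cube is not in $O_R$. All its $\delta_i$ are at least $CR^4/m$, and $|I_\pm|\ge m/3$. Hence $\Lambda_\pm\ge C^{1/4}R/3$, which contradicts (12) for large $C$. ⋄

Thus every orbit in $O_R$ runs from the corner $0^m$, where $G$ is positive, to the corner $1^m$, where $G$ is negative.

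### 4.2 Periodic Orbits and the Volume of the Basins

With $G$ as in (7), define

$$g_n(x,s)=(2s-1)\,G(x),\qquad W_R=O_R\times(0,1).$$

The function $g_n$ is injective because $|G|$ is injective and never zero. It can be evaluated in polynomial time.

**Theorem 2.** There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, the ODE of $g_n$ has the following properties.

1. The open set $W=W_{R_0}$ contains $[C/n,\,1-C/n]^n$, and $\operatorname{vol}(K\setminus W)\le(C/n)^n$.
2. Every solution that starts in $W$ stays in a compact subset of $(0,1)^n$. For almost every initial vector in $W$, the solution is periodic and non-constant.
3. The solution that starts at the uniform PV is periodic and non-constant.

**Proof.**

1. This is Lemma 5 with $R=R_0$.

2. Let $(p,q)\in W$, and let $\theta(t)$ be the logit of the last coordinate of its solution. By (4), the first $m$ coordinates equal $\varphi_{\tau(t)}(p)$, where

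   $$\frac{d\tau}{dt}=\tanh\frac\theta2,\qquad \frac{d\theta}{dt}=2\psi(\varphi_\tau(p)),\qquad \tau(0)=0.$$

   This planar system is Hamiltonian, with the conserved function

   $$\mathcal H(\tau,\theta)=2\log\cosh\frac\theta2+U_p(\tau),\qquad U_p(\tau)=-2\int_0^\tau\psi(\varphi_u(p))\,du. \tag{13}$$

   By (8) and part 1 of Lemma 5, $U_p(\tau)\to+\infty$ as $\tau\to\pm\infty$. The level sets of $\mathcal H$ are therefore compact, which proves the first claim.

   The critical points of $\mathcal H$ satisfy $\theta=0$ and $\psi(\varphi_\tau(p))=0$. The function $\tau\mapsto\psi(\varphi_\tau(p))$ is analytic and is nonzero for large $|\tau|$, so it has finitely many zeros. For fixed $p$, all but finitely many $q$ thus give a level set without critical points. Each component of such a set is a closed curve on which the field does not vanish, and hence is a periodic orbit. Since $\tau\mapsto\varphi_\tau(p)$ is injective, the corresponding solution in $K$ is non-constant. The non-constant periodic points of a flow form a Borel set, so Fubini's theorem gives the second claim.

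3. Let $p=(1/2,\dots,1/2)$ and $q=1/2$, so that $\mathcal H=0$. Let $0<\tau_-<\tau_+$ be the times at which $\varphi_\tau(p)$ has $\lambda=\lambda_-$ and $\lambda=\lambda_+$. By (8), every critical point has $\tau\in[\tau_-,\tau_+]$. It suffices to show that $U_p<0$ on this interval.

   All logits of $\varphi_\tau(p)$ start at 0 and increase. While they lie in $[0,1]$, we have $M\ge cm^{1/4}$. By (9), the largest logit is then at most twice the smallest. When the largest reaches 1, all of them are at least $1/2$, and so $\lambda>0.6m>\lambda_+$. The logits therefore lie in $[0,1]$ throughout $[0,\tau_+]$.

   On this interval $V\asymp m$, and $d\lambda/d\tau=2\sum v_ih_i\asymp\sqrt m$. It follows that $\tau_-\ge cm^{1/4}$ and $\tau_+-\tau_-=O(m^{1/6})$. For $\tau\in[\tau_-,\tau_+]$, (8) and $|\psi|\le1$ give

   $$U_p(\tau)\le-\tau_-+2(\tau_+-\tau_-)<0.\qquad ⋄$$

**Corollary 1.** There is an absolute constant $C$ such that, for every $n\ge1$,

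$$\Big(\frac1{4n}\Big)^n\le\min_{g\text{ injective}}\operatorname{vol}\operatorname{Bas}(g)\le\Big(\frac Cn\Big)^n.$$

**Proof.** Theorem 1 gives the lower bound. For $n\ge n_0$, the set $\operatorname{Bas}(g_n)$ is disjoint from $W$. Taking $C\ge n_0$ covers the smaller $n$. ⋄

Part 3 of Theorem 2 contradicts the convergence of the ODE asserted in Theorem 3 of (Rastegar and Hariri, 2006). A field with a non-constant periodic orbit cannot have the potential assumed in their equation (36). By (8), every orbit in $O_{R_0}$ also contains a point $p$ with $\psi(p)=0$, and $(p,1/2)$ is then an interior stationary point. So part 2 of their Theorem 2 fails as well. Their ODE approximation on bounded time intervals and their stability analysis of the corners are not affected.

### 4.3 Non-convergence Results

We now turn to the stochastic algorithm and to functions with a single local maximum. Both arguments use a conserved quantity with compact support.

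**Lemma 6.** Let $R_0\le R\le m^{1/6}$, and let $B\subset W_R$ be compact. There is a smooth function $J:\mathbb R^n\to[0,1]$, with compact support in $W_R$, such that $J=1$ on $B$ and $\nabla J\cdot f^{g_n}=0$.

**Proof.** Let $\Sigma=\{\xi\in O_R:\lambda(\xi)=m/2\}$, an open subset of a hyperplane. Every orbit in $O_R$ crosses $\Sigma$ exactly once, and does so transversally. Hence $(\xi,\tau)\mapsto\varphi_\tau(\xi)$ is a diffeomorphism from $\Sigma\times\mathbb R$ onto $O_R$. In the resulting coordinates $(\xi,\tau,\theta)$ on $W_R$, both $\xi$ and $\mathcal H=2\log\cosh(\theta/2)+U_\xi(\tau)$ are smooth and conserved by (4).

Let $\xi$ range over a compact subset of $\Sigma$. By part 1 of Lemma 5, there is a common $\tau_0$ such that $\lambda\ge\lambda_+$ for $\tau\ge\tau_0$ and $\lambda\le\lambda_-$ for $\tau\le-\tau_0$. By (8), $U_\xi(\tau)\ge|\tau|-3\tau_0$. An upper bound on $\mathcal H$ thus bounds both $\tau$ and $\theta$, so the map $(\xi,\mathcal H):W_R\to\Sigma\times\mathbb R$ is proper.

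Compose this map with a smooth, compactly supported function from $\Sigma\times\mathbb R$ to $[0,1]$ that equals 1 on the image of $B$. Extending the result by zero gives $J$. ⋄

In the next theorem the learning step may depend on the iteration.

**Theorem 3.** Fix $n\ge n_0$ and a compact set $B\subset W$. There are a compact set $B'\subset(0,1)^n$ and a constant $D>0$, depending on $n$ and $B$, with the following property. If the cGA runs on $g_n$ from $p(0)\in B$ with deterministic positive steps $\alpha_0,\alpha_1,\dots$, then for every $k$,

$$\Pr\big(p(j)\notin B'\text{ for some }j\le k\big)\le D\sum_{j<k}\alpha_j^2.$$

**Proof.** Take $J$ from Lemma 6. Let $B'$ be its support, and let $T$ be the first $j$ with $p(j)\notin B'$. Truncating an update does not change the value of $J$, since $J$ vanishes outside the open cube. The second derivatives of $J$ are bounded. On the event $j<T$, Taylor's formula therefore gives

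$$E\{J(p(j+1))-J(p(j))\mid p(0),\dots,p(j)\}\ge\alpha_j(\nabla J\cdot f^{g_n})(p(j))-D\alpha_j^2=-D\alpha_j^2.$$

Summing gives $E\,J(p(\min(k,T)))\ge1-D\sum_{j<k}\alpha_j^2$. The left side is at most $\Pr(T>k)$. ⋄

Take $B$ to consist of the uniform PV. With a constant step $\alpha$, the PV stays in $B'$ for $\lfloor\varepsilon/(D\alpha^2)\rfloor$ iterations with probability at least $1-\varepsilon$. The expected termination time is thus $\Omega(\alpha^{-2})$ for fixed $n$, which is the time scale of genetic drift. If the solution of the ODE converged to a corner, order $1/\alpha$ iterations would suffice to reach any fixed neighborhood of it.

With the classical steps $\alpha_j=1/(j+j_0)$, where $j_0>1$, the PV stays in $B'$ forever with probability at least $1-D/(j_0-1)$. It then converges to no corner, although $\sum\alpha_j=\infty$.

The function $g_n$ has many local maxima. To remove all but one, we need to know that two identical samples usually do not lie at a local maximum. Let $\chi(z)=1$ if $z$ is a local maximum of $g_n$, and $\chi(z)=-1$ otherwise. For $P\in K$, let $\Pr(z\mid P)$ be the probability of sampling $z$, and put

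$$\gamma(P)=\sum_{z\in\{0,1\}^n}\chi(z)\Pr(z\mid P)^2.$$

**Lemma 7.** For large $m$ and $R=m^{1/6}$, we have $\gamma<0$ on $W_R$.

**Proof.** If $(x,1)$ is a local maximum, then $b(|x|)=0$, since otherwise flipping the last bit improves it. Also $b(|x|+1)=1$, since otherwise adding a one improves it. Similarly, a local maximum $(x,0)$ has $b(|x|)=1$ and $b(|x|-1)=0$. Recall that $b$ is constant on consecutive pairs. For either value of the last bit, the levels $|x|$ of the local maxima therefore lie in $[a_0-1,\,a_0+2L]$ and are at least 4 apart.

Let $P=(p,q)\in W_R$. After normalization, the weights $\Pr(z\mid P)^2$ form a product distribution. Its first $m$ parameters are $\tilde p_i=p_i^2/(1-2v_i)$, and they satisfy

$$\tilde p_i(1-\tilde p_i)\ge v_i^2,\qquad |\tilde p_i-p_i|\le2v_i.$$

We must show that the local maxima have probability below $1/2$ under this distribution.

Suppose that $\sum v_i^2\ge m^{1/6}$. A set of levels at least 4 apart and its translates by 1, 2 and 3 are pairwise disjoint. By Lemma 1, their probabilities differ by $O(m^{-1/12})$. The local maxima thus have probability at most $1/4+o(1)$.

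Otherwise, the power mean inequality gives $M^8\le m\sum v_i^2<m^{7/6}$, so $M<R$. Since $p\notin\Gamma_R$, we get $\lambda\notin[\lambda_-,\lambda_+]$. Cauchy–Schwarz gives $V\le m^{7/12}=o(L)$. Hence $\sum\tilde p_i$ is at distance at least $L$ from $[a_0-1,\,a_0+2L]$. By Hoeffding's inequality, the local maxima have probability $o(1)$. ⋄

**Theorem 4.** For every $\varepsilon>0$, there is an injective pseudo-Boolean function with exactly one local maximum for which the following holds. From a set of initial vectors of volume at least $1-\varepsilon$, including the uniform PV, the solution of the ODE stays at a positive distance from all corners. Along these solutions, the probability of sampling the maximum tends to zero.

**Proof.** Let $R=m^{1/6}$. By Lemma 5, we can fix a large $n=m+1$ and a compact set $B\subset W_R$ of volume at least $1-\varepsilon/2$ that contains the uniform PV. Take $J$ from Lemma 6, with support $B'$. By Lemma 7, there is $\gamma_0>0$ with $\gamma\le-\gamma_0$ on $B'$.

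We append $d$ further bits $y$, where $d$ is chosen below. For a bit string $y$ of any length, let $\ell(y)=|y|+\sum_j2^{-j}y_j$. Choose $\eta>0$ so that $2\eta(d+1)$ is smaller than 1 and smaller than every gap between values of $g_n$. Define

$$g^\circ(z,y)=g_n(z)+\eta\,\chi(z)\,\ell(y),\qquad
g^*(z,y)=\begin{cases}g^\circ(z,y)&\text{if }y\ne1^d,\\ \max g_n+1+\ell(z)&\text{if }y=1^d.\end{cases}$$

The function $g^*$ is injective. Every point other than $1^{n+d}$ has a better neighbor:

- If $y\ne1^d$ and $\chi(z)=-1$, move to a better neighbor of $z$.
- If $y\ne1^d$ and $\chi(z)=1$, add a one to $y$.
- If $y=1^d$, add a one to $z$.

Write the PV as $(P,u)$ with $u\in[0,1]^d$. Under $g^\circ$, samples with different $z$ are ranked by $g_n$. The drift of $P$ is therefore exactly $f^{g_n}(P)$. For the $j$th appended bit, pairs with different $z$ cancel in (2), and pairs with equal $z$ give $h_j^{g^\circ}=\gamma(P)\,h_j^\ell(u)$. By Lemma 2, this is at most $-\gamma_0/d$ when $P\in B'$.

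The functions $g^*$ and $g^\circ$ differ only where $y=1^d$. Put $\Pi=\prod_ju_j$ and $\Pi_j=\prod_{k\ne j}u_k$. For $P\in B'$, the ODE of $g^*$ thus satisfies

$$\Big\|\frac{dP}{dt}-f^{g_n}(P)\Big\|_\infty\le4\Pi,\qquad h_j^{g^*}\le-\frac{\gamma_0}d+2\Pi_j. \tag{14}$$

Consider initial vectors with $P\in B$ and with at least $d/3$ components of $u$ at most $1/2$. They include the uniform PV, and for large $d$ they have volume at least $1-\varepsilon$. For large $d$ they also satisfy $\Pi_j\le2^{1-d/3}<\gamma_0/(4d)$ for all $j$.

As long as $P\in B'$ and all $\Pi_j<\gamma_0/(4d)$, (14) gives $h_j^{g^*}\le-\gamma_0/(2d)$. Then no $u_j$ increases, so the condition on the $\Pi_j$ cannot be the first to fail. Each component with $u_j\le1/2$ decays at exponential rate at least $\gamma_0/(2d)$. Until $P$ leaves $B'$, we therefore have

$$\Pi(t)\le2^{-d/3}e^{-\gamma_0t/(2d)}.$$

By (14) and $\nabla J\cdot f^{g_n}=0$, the total change of $J(P(t))$ during this time is at most

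$$\frac{8d}{\gamma_0}\,2^{-d/3}\sup\|\nabla J\|_1.$$

Neither $J$ nor $\gamma_0$ depends on $d$, so this is below $1/2$ for large $d$. Hence $J(P(t))\ge1/2$ throughout, and $P$ never leaves $B'$. The solution stays at a positive distance from all corners. The probability of sampling the maximum is at most $\Pi(t)$, which tends to zero. ⋄

Since $E\{w+l\}=2p$, we have $E\{w\}-p=f^g(p)/2$. Theorems 1, 2 and 4 and Corollary 1 therefore also hold for the ODE of the PBIL that learns from the better of two samples.

## 5 Conclusion

Every local maximum of an injective function attracts the PVs within $\ell_1$-distance $1/4$ of it under the ODE of the cGA. Measured by volume, this guarantee is optimal up to the constant radius, even when the basins of all local maxima are added together. For large $n$, nearly the whole cube, including the uniform PV, can be filled with periodic orbits. Neither a uniformly random initial vector, nor small decreasing steps, nor the assumption of a single local maximum restores a general convergence theorem.

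Several questions remain open. Theorem 4 gives no rate in terms of the dimension, and we do not know whether the volume $(C/n)^n$ is attainable with a single local maximum. Our threshold $n_0$ is large, and it would be interesting to find the smallest dimension, and the smallest polynomial degree of the fitness, that allow a periodic orbit. Finally, with a constant step the cGA does eventually stop at a corner. Theorem 3 bounds this time from below on $g_n$, but it does not determine which corner is reached.

## References

Akimoto, Y. and Ollivier, Y. (2013). Objective improvement in information-geometric optimization. In *Proceedings of FOGA 2013*. arXiv:1211.3831.

Doerr, B. and Zheng, W. (2020). Sharp bounds for genetic drift in estimation of distribution algorithms. *IEEE Trans. Evolutionary Computation*, 24(6):1140–1149.

Droste, S. (2006). A rigorous analysis of the compact genetic algorithm for linear functions. *Natural Computing*, 5(3):257–283.

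González, C., Lozano, J. A., and Larrañaga, P. (2000). Analyzing the population based incremental learning algorithm by means of discrete dynamical systems. *Complex Systems*, 12(4):465–479.

Harik, G. R., Lobo, F. G., and Goldberg, D. E. (1999). The compact genetic algorithm. *IEEE Trans. Evolutionary Computation*, 3(4):287–297.

Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences*. Wiley.

Neumann, F., Sudholt, D., and Witt, C. (2022). The compact genetic algorithm struggles on Cliff functions. In *Proceedings of GECCO 2022*. arXiv:2204.04904.

Ollivier, Y., Arnold, L., Auger, A., and Hansen, N. (2017). Information-geometric optimization algorithms: A unifying picture via invariance principles. *Journal of Machine Learning Research*, 18(18):1–65.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18(2):698–712.

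Piliouras, G. and Schulman, L. J. (2018). Learning dynamics and the co-evolution of competing sexual species. In *Proceedings of ITCS 2018*. arXiv:1711.06879.

Rastegar, R. (2011). On the optimal convergence probability of univariate estimation of distribution algorithms. *Evolutionary Computation*, 19(2):225–248.

Rastegar, R. and Hariri, A. (2006). A step forward in studying the compact genetic algorithm. *Evolutionary Computation*, 14(3):277–289. arXiv:0901.0598.

Sudholt, D. and Witt, C. (2019). On the choice of the update strength in estimation-of-distribution algorithms and ant colony optimization. *Algorithmica*, 81(4):1450–1489.
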